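# The Cost of Predicting a District-Based Election without a Census

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Kar and Sanyal predict the winner of a district-based plurality election with $N$ voters and margin of victory $\varepsilon N$ by drawing random votes from chosen districts. Their prediction algorithms never consult the individual district populations. We determine how far such *census-free* algorithms can be improved.

When the margin is unknown, error probability $\delta$ requires $\Omega(\varepsilon^{-3}\log\frac1\delta)$ samples, even with two candidates. This is tight up to a constant for every fixed number of candidates. The previous census-free upper bound had exponent $6$, and the exponent $2$ recently achieved with known populations is unattainable.

When a lower bound $\varepsilon N$ on the margin is given and sampling takes $R$ rounds, $\Omega(\varepsilon^{-2-1/(2^R-1)}\log\frac1\delta)$ samples are required. This is tight up to factors polylogarithmic in $1/\varepsilon$ for every fixed number of candidates. With the margin given and no limit on rounds, $\tilde O(\varepsilon^{-2}\log\frac1\delta)$ samples suffice for any number of candidates. Thus, without a census, not knowing the margin costs a polynomial factor.

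Our margins count ties against the winner, and our lower bounds use elections with sufficiently many districts.

## 1 Introduction

In a district-based election, each district gives a seat to its plurality winner, and the candidate with the most seats wins. A pollster must decide both how many districts to visit and how many voters to question in each. Dey, Kar and Sanyal [1] introduced this sampling problem. For margin of victory $\varepsilon N$, they used about $\varepsilon^{-4}$ samples when $\varepsilon$ is known. When it is unknown and there are two candidates, they used about $\varepsilon^{-6}$. Their lower bound covers only a two-step scheme that treats all sampled districts alike.

De, Kar and Sanyal [2] recently reached about $\varepsilon^{-2}$ samples with an unknown margin. However, their algorithm is given the population of every district, and it groups the districts by size. The prediction algorithms of [1] need no such list. The distinction matters because the relevant population is the number of people who vote, which a pollster may not know. We ask what can be achieved without it.

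### 1.1 Our Contribution

**Definition 1 (Census-free algorithm).** A census-free algorithm knows the $k$ districts and the $m$ candidates, but not the district populations. It draws a sample by naming a district, and receives the vote of an anonymous voter chosen uniformly, with replacement, from that district. It has *$R$ rounds* if it requests its samples in at most $R$ lists, each depending only on its coins and on the answers to earlier lists.

We study the two prediction problems of [1].

**Definition 2 ($(\varepsilon,\delta)$-Winner Prediction).** The algorithm is given $\varepsilon$ and promised that the margin of victory is at least $\varepsilon N$. It must output the winner with probability at least $1-\delta$.

**Definition 3 ($\delta$-Winner Prediction).** The task is the same, but no bound on the margin is promised. The cost is expressed in terms of the true margin $\varepsilon N$.

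The *imbalance* of an election is its largest district population divided by the average one. The notation $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$. We prove the following for census-free algorithms, under the tie convention of Section 2. The lower bounds use two candidates and sufficiently many districts.

1. For $\delta$-Winner Prediction, $\Omega(\varepsilon^{-3}\log\frac1\delta)$ samples are necessary [Theorem 8]. For fixed $m$, $O(\varepsilon^{-3}\log\frac1\delta)$ suffice [Theorem 7]. The bound in [1] is $O(\varepsilon^{-6}\log^2\frac1{\varepsilon\delta})$ for $m=2$.

2. With imbalance at most $\kappa$, the lower bound becomes $\Omega(\min\{\kappa,1/\varepsilon\}\,\varepsilon^{-2}\log\frac1\delta)$ [Theorem 8]. For every $m$, an algorithm that knows neither $\kappa$ nor $\varepsilon$ matches it up to a factor $\mathrm{polylog}(m/\varepsilon)$ [Theorem 6]. The bound in [1] is about $\kappa^4\varepsilon^{-4}$ for $m=2$.

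3. For $(\varepsilon,\delta)$-Winner Prediction in $R$ rounds, $\Omega(\varepsilon^{-2-1/(2^R-1)}\log\frac1\delta)$ samples are necessary [Theorem 4]. For fixed $m$, this is tight up to polylogarithmic factors [Theorem 3]. The optimal exponents are therefore $3,\frac73,\frac{15}7,\dots$. In particular, the one-round exponent $4$ of [1] can be lowered to $3$ for fixed $m$, and no further.

4. With no limit on rounds, $(\varepsilon,\delta)$-Winner Prediction takes $\tilde O(\varepsilon^{-2}\log\frac1\delta)$ samples, independently of $m$ [Theorem 5].

The lower bounds in items 1 and 3 persist if the pollster knows $N$ and can also sample uniformly from the whole electorate [Theorem 9].

Together with [2], these results show that knowing *either* the populations *or* the margin gives exponent $2$, while knowing neither gives exponent $3$. The usual method of guessing the margin and repeatedly halving the guess fails to preserve exponent $2$, because a prediction can be much more expensive to verify than to make.

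### 1.2 Related Work

Bhattacharyya and Dey [3] studied single-district elections, where plurality takes $\Theta(\varepsilon^{-2}\log\frac1\delta)$ samples. This is the lower bound with which [2] compares its algorithm. Our Lemma 10 is a variant of the trade-off in [2] between the number of spare seats and their margins.

The closest statistical result is due to Lee and Valiant [4]. They determine the adaptive cost of estimating the fraction of positive coins when all biases are bounded away from $\frac12$. The reduction from many coins to one in Lemma 4 follows their idea. The testing bound inside Theorem 8 is essentially a case of their lower bound, so our contribution there is the election and the matching algorithms. Theorem 4 needs a different argument, which uses many scales of bias at once. Jamieson, Haas and Recht [5] study adaptivity and unknown parameters in the related task of finding one heavy coin.

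Exponents involving $2^R$, and round-by-round changes of measure, are familiar from batched bandits [6, 7]. Our estimators use randomized multilevel Monte Carlo [8, 9]. Section 3.3 follows the outline of median elimination [10].

## 2 Preliminaries

District $j$ has $n_j\ge1$ voters, $N=\sum_j n_j$, and $p_j(c)$ is the vote share of candidate $c$ in district $j$. Throughout, $\varepsilon,\delta\le\frac12$ and $z_+=\max\{z,0\}$. The *lead* of $c$ is
$$\lambda_j(c)=p_j(c)-\max_{c'\ne c}p_j(c').$$
We drop the subscript when the district is uniformly random.

Candidate $w$ *wins outright* if $|\{j:\lambda_j(w)>0\}|>|\{j:\lambda_j(c)\ge0\}|$ for all $c\ne w$. We consider elections that have an outright winner, always denoted $w$. The margin $\mathrm{MOV}$ is the least number of votes that must be altered so that $w$ no longer wins outright. We count ties against $w$ because, without a census, no finite sample can certify a tie.

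The margin in [1] uses a fixed tie-breaking rule. It is at least ours, so our lower bounds apply to it unchanged. It exceeds ours by at most $k+2N/k$. Indeed, after our alterations, one more vote per district resolves the ties so that some rival has at least as many seats as $w$. If the counts are equal, give the rival the smallest district it does not hold, which has at most $2N/k$ voters. Hence our upper bounds also apply to that margin whenever $k+2N/k\le\varepsilon N/2$.

Each candidate $c$ gives two *claims* about a district. The claim $c^+$ ("$c$ wins") has margin $x=\lambda(c)$, and the claim $c^-$ ("$c$ loses") has margin $x=-\lambda(c)$. For a claim $\varphi$ with margin $x$, put
$$F(\varphi)=\Pr(x>0),\qquad \Phi_\eta(\varphi)=\mathbb E\big[(1-\eta/x)\mathbf 1\{x>\eta\}\big].$$
Thus $a$ wins outright exactly when $F(a^+)+F(c^-)>1$ for all $c\neq a$.

**Lemma 1.** Let $c\ne w$, and let $y_j,z_j\in[0,1]$ satisfy $\sum_j n_j\big(y_j\,\lambda_j(w)_+ + z_j\,(-\lambda_j(c))_+\big)<\mathrm{MOV}$. Then
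$$\sum_{j:\lambda_j(w)>0}(1-y_j)+\sum_{j:\lambda_j(c)<0}(1-z_j)>k.$$

*Proof.* An *item* is a district $j$ together with one of the claims $w^+,c^-$ whose margin $x$ in $j$ is positive. Its *price* is $n_jx$. There are $k+D$ items for some integer $D\ge1$.

An item for $w^+$ is destroyed by moving $n_jx$ votes from $w$ to the runner-up. An item for $c^-$ is destroyed by moving $n_jx$ votes from the leader to $c$, and this leaves no item in that district. Neither operation creates an item. After $D$ items are destroyed, $w$ no longer wins outright. So the $D$ cheapest items have total price at least $\mathrm{MOV}$.

Any assignment of weights in $[0,1]$ with total at least $D$ has weighted price at least that of the $D$ cheapest items. The given weights therefore total less than $D$. ∎

The following consequence does not mention the populations.

**Corollary 1.** Let $\mathrm{MOV}\ge\varepsilon N$ and $c\ne w$. Then $\Phi_\eta(w^+)+\Phi_\eta(c^-)$ exceeds $1$ if $0<\eta<\varepsilon/2$, and exceeds $1+\eta$ if $0<\eta<\varepsilon/4$.

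*Proof.* Give an item of margin $x$ the weight $\min\{1,\eta/x\}$. The weighted price is at most $2\eta N$, so Lemma 1 gives the first statement. For the second, $x\le1$ implies $\Phi_\eta\ge\Phi_{2\eta}+\eta\Pr(x>2\eta)\ge(1+\eta)\Phi_{2\eta}$. ∎

We use two standard concentration bounds. The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

**Theorem 1 ([3, 11]).** For $0<\zeta,\alpha<1$, $O(\zeta^{-2}\log\frac2\alpha)$ samples from a district estimate all vote shares, and hence all leads, within $\zeta$ with probability at least $1-\alpha$. The constant does not depend on $m$.

**Theorem 2 (cf. [12]).** Let $X_1,X_2,\dots\in[0,1/t]$ be an adapted sequence, and let $\mathbb E_i$ denote expectation given the history before $X_i$. With probability at least $1-2e^{-h}$, simultaneously for all $n$,
$$\Big|\sum_{i\le n}(X_i-\mathbb E_iX_i)\Big|\le t\sum_{i\le n}\mathbb E_iX_i^2+h/t.$$

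This form follows from $\mathbb E_ie^{\pm tX_i}\le\exp(\pm t\,\mathbb E_iX_i+t^2\mathbb E_iX_i^2)$ and the maximal inequality for nonnegative supermartingales.

**Polls.** A *level-$\ell$ poll* of a district uses fresh samples to estimate all leads within $2^{-\ell}$, with failure probability $\alpha$. It costs $4^\ell$ *units*, where a unit is $O(\log\frac2\alpha)$ samples.

In the analysis we replace the output of an inaccurate poll by the true leads. If a procedure spends at most $W$ units, this changes its run with probability at most $\alpha W$. We take $\alpha=1/(100W)$ unless stated otherwise.

Whenever a district is selected, imagine that polls of all levels $1,2,\dots$ are drawn in advance, and that we pay only for those we inspect. Candidate $c$ is *settled* at the first level $T=T(c)$ whose estimate of $\lambda(c)$ exceeds $2^{-T}$ in absolute value. That estimate has the correct sign, and $T=\infty$ if $\lambda(c)=0$. A candidate left unsettled by level $\ell$ has $|\lambda(c)|\le2^{1-\ell}$, so
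$$2^{T(c)}\le 4/|\lambda(c)|.\tag{1}$$

## 3 Winner Prediction when MOV is known

Throughout this section, $b=\dfrac1{1-2^{-R}}=1+\dfrac1{2^R-1}$.

### 3.1 Algorithm with $R$ rounds

Choose $t=2^{-L}\in[\varepsilon/16,\varepsilon/8)$. We may assume $R\le L$, since $t^{-1/(2^L-1)}\le2$. For a candidate $c$ and a random district, let $\sigma$ be the sign of $\lambda(c)$ and let $y=\min\{1,t2^{T(c)}\}$. Define
$$\theta(c)=\mathbb E[\sigma(1-y)],\qquad V(c)=\mathbb E[y]/t\ge1.$$
The score $\theta(c)$ discounts close districts. Such districts make the score expensive to estimate, but they also increase the error we can tolerate.

**Lemma 2.** For every $c\ne w$, we have $\theta(w)-tV(w)>\theta(c)+tV(c)$.

*Proof.* The quantity $\sigma(1-y)-y$ equals $2(1-y)-1$ when the lead is positive, and $-1$ otherwise. By (1), $\theta(w)-tV(w)\ge2\Phi_{4t}(w^+)-1$. Symmetrically, $\theta(c)+tV(c)\le1-2\Phi_{4t}(c^-)$. Apply Corollary 1. ∎

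A *trial* for $c$ picks a random district and an independent depth $\Lambda\in\{0,\dots,L\}$ with $\Pr(\Lambda\ge\ell)=2^{-\ell}$ for $\ell\le L$. Put $\ell_i=\lceil b(1-2^{-i})\Lambda\rceil$, so that $\ell_0=0$ and $\ell_R=\Lambda$. In round $i$, if $c$ is still unsettled, the trial runs the polls of levels $\ell_{i-1}+1,\dots,\ell_i$. It outputs
$$X=\sigma2^T(1-y)\mathbf 1\{T\le\Lambda\}.$$

**Lemma 3.** We have $\mathbb EX=\theta(c)$ and $\mathbb EX^2\le V(c)$. A trial costs $O(RLt^{1-b}V(c))$ units in expectation.

*Proof.* Averaging over $\Lambda$ gives the two moment statements, since $y=1$ when $T>L$. For $\ell\le L$, Markov's inequality gives $\Pr(T>\ell)\le2^{-\ell}V(c)$. Given $\Lambda$, round $i$ therefore has expected cost $O(2^{2\ell_i-\ell_{i-1}}V(c))$. Finally, $2\ell_i-\ell_{i-1}\le b\Lambda+2$ and $\mathbb E\,2^{b\Lambda}\le(L+1)t^{1-b}$. ∎

**Algorithm 1.** Let $C$ be a sufficiently large constant.

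1. For every candidate $c$ and every power of two $n\le80m/t^2$, run a batch of $n$ independent trials for $c$. Run all batches in parallel.
2. Abandon a batch before any round that would take its cost above $Cm^2RLt^{-1-b}$ units.
3. Estimate $\theta(c)$ by the mean of the largest completed batch for $c$, or by $0$ if there is none. Return a candidate with the largest estimate.

**Theorem 3.** For fixed $m$ and every $R\ge1$, there is an $R$-round census-free algorithm for $(\varepsilon,\delta)$-Winner Prediction using $\tilde O(\varepsilon^{-2-1/(2^R-1)}\log\frac1\delta)$ samples.

*Proof.* Fix $c$, write $V=V(c)$, and let $n^*$ be the least power of two that is at least $40m/(t^2V)$. Imagine every batch run to completion. By Chebyshev's inequality, the batch of size $n$ has error greater than $tV$ with probability at most $1/(nt^2V)$. These probabilities sum to at most $1/(20m)$ over the batch sizes $n\ge n^*$.

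By Lemma 3, the batch of size $n^*$ has expected cost $O(mRLt^{-1-b})$. For large $C$, it is abandoned with probability at most $1/(20m)$. By Lemma 2 and a union bound, Algorithm 1 errs with probability at most $\frac1{10}+\frac1{100}$. It uses $\tilde O(t^{-1-b})$ samples. Take the most frequent answer of $O(\log\frac1\delta)$ parallel copies. ∎

### 3.2 Optimality

We say that an algorithm *needs $Q$ samples* on an election if, with probability at least $\frac12$, it does not output the winner within $Q$ samples. If its error probability is at most $\frac1{10}$, its expected cost is then at least $2Q/5$.

Let the candidates be A and B. In a district where A has lead $x$, a sample is a $\pm1$ variable with mean $x$. A string $\omega$ of samples has probability $P_x(\omega)=\prod_i\frac{1+x\omega_i}2$.

A *prior* $\mu$ is a finitely supported distribution on the nonzero rationals in $[-1,1]$, and $P_\mu=\sum_x\mu(x)P_x$. "Under $\mu$" means that the district leads are drawn independently from $\mu$. The populations do not affect what a census-free algorithm sees.

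A *probe* is a deterministic procedure that reads a bounded number $\tau$ of votes from one district, deciding adaptively when to stop. With the sum ranging over its possible final strings, put
$$H_x=\sum_\omega\Big(\sqrt{P_x(\omega)}-\sqrt{P_{-x}(\omega)}\Big)^2 .$$

**Lemma 4.** Let $0<x<1$ and $\delta\le\frac1{10}$. Let $\nu$ be a prior with $\nu(x),\nu(-x)\ge q>0$, and obtain $\mu$ by moving mass $d$ from $-x$ to $x$. Suppose that every probe satisfies $H_x\le\beta\,\mathbb E_\mu\tau$.

If a census-free algorithm outputs A within $Q$ samples with probability at least $\frac13$ under $\mu$ and at most $2\delta$ under $\nu$, then
$$Q=\Omega\Big(\frac q{d^2\beta}\log\frac1\delta\Big).$$
For an $R$-round algorithm, the hypothesis is needed only for $R$-round probes.

*Proof.* Relative entropy is at most $\chi^2$-divergence, so a probe satisfies
$$\sum_\omega P_\mu\ln\frac{P_\mu}{P_\nu}\le\frac{d^2}q\sum_\omega\frac{(P_x-P_{-x})^2}{P_x+P_{-x}}\le\frac{2d^2}qH_x\le\frac{2d^2\beta}q\,\mathbb E_\mu\tau .$$

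Stop the algorithm before any request that would take it past $Q$ samples. Generate in advance an infinite sequence of sampled votes for each district. These sequences are independent. Let $\omega_j$ be the prefix read from district $j$. The likelihood ratio of the transcript, including the coins, is $\prod_jP_\mu(\omega_j)/P_\nu(\omega_j)$.

Fix the coins and the sequences of all districts other than $j$. The algorithm then acts on district $j$ as a probe, with no more rounds than the algorithm has. Averaging the displayed inequality gives
$$\mathbb E\ln\frac{P_\mu(\omega_j)}{P_\nu(\omega_j)}\le\frac{2d^2\beta}q\,\mathbb E|\omega_j|$$
under $\mu$. Summing over $j$, the relative entropy between the two transcript distributions is at most $2d^2\beta Q/q$.

By data processing, it is at least the relative entropy between Bernoulli distributions with means $\frac13$ and $2\delta$, which is $\Omega(\log\frac1\delta)$. ∎

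We now hide the decisive districts among $R$ layers of decoys, so that a round of sampling can remove only one layer. Let $\varepsilon\le2^{-8}$, choose a rational $\eta\in[36\varepsilon,40\varepsilon]$, and put
$$\gamma=\eta^b,\qquad x_i=4^{i-R}\gamma^{1-2^{-i}}\quad(0\le i\le R),\qquad q_i=2^{i-R}x_i\quad(0\le i<R).$$
Then $x_R=\eta$, $x_i\le\frac14$ for $i<R$, and $x_i^2/q_{i-1}=8\gamma\,2^{i-R}$. Hence
$$\sum_{i<R}q_i<\frac14,\qquad\sum_{i<R}\frac{q_i}{x_i}<1,\qquad\sum_{i=1}^R\frac{x_i^2}{q_{i-1}}<16\gamma.\tag{2}$$
Decrease $x_0,\dots,x_{R-1}$ slightly, preserving (2), so that $x_0,\dots,x_R$ are distinct rationals.

The prior $\mu$ places

- mass $q_i/2$ on each of $x_i$ and $-x_i$, for $0\le i<R$;
- mass $3\eta$ on $\eta$, and mass $\eta$ on $-\eta$;
- the remaining mass equally on $1$ and $-1$.

The prior $\nu$ is its mirror image. A district of lead $x$ has $M/|x|$ voters, except that a district with the rarer of the leads $\pm\eta$ has $3M/\eta$ voters. Here $M$ is an integer that makes all vote counts integral.

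**Lemma 5.** With probability tending to $1$ as $k\to\infty$, A wins under $\mu$ and B wins under $\nu$, in both cases with $\mathrm{MOV}\ge\varepsilon N$.

*Proof.* By symmetry, consider $\mu$. By (2), the expected population of a district is at most $(1+3+3+1)M$. A leads in a district with probability $\frac12+\eta$. So with probability tending to $1$, we have $N\le9Mk$ and A leads in at least $(1+\eta)k/2$ districts.

To defeat A, one must erase its lead in at least $\eta k/2$ districts. Every lead amounts to at least $M$ votes and takes at least $M/2$ alterations to erase. Thus $\mathrm{MOV}\ge\eta Mk/4\ge\eta N/36\ge\varepsilon N$. ∎

**Lemma 6.** Every $R$-round probe satisfies $H_\eta\le64\gamma\,\mathbb E_\mu\tau$.

*Proof.* Let $\tau_i$ be the number of votes read in the first $i$ rounds, with $\tau_0=0$. The value of $\tau_i$ is determined by the first $\tau_{i-1}$ votes. Write $\mathbb E_0$ for expectation when the lead is $0$. We use the identity
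$$\sqrt{P_x(\omega)P_{-x}(\omega)}=P_0(\omega)(1-x^2)^{|\omega|/2}.\tag{3}$$
It gives
$$H_\eta=2\,\mathbb E_0\big[1-(1-\eta^2)^{\tau/2}\big]\le2\,\mathbb E_0\min\{1,x_R^2\tau_R\}.$$
On every run,
$$\min\{1,x_R^2\tau_R\}\le\sum_{i=1}^Rx_i^2\,\tau_i\,\mathbf 1\{x_{i-1}^2\tau_{i-1}\le1\}.\tag{4}$$
To see this, keep only the term for the least $i$ with $x_i^2\tau_i>1$, or the term $i=R$ if there is no such $i$.

Let $\omega$ be a string with $|\omega|\le x_{i-1}^{-2}$. By the arithmetic–geometric mean inequality, (3) and Bernoulli's inequality,
$$P_\mu(\omega)\ge q_{i-1}\frac{P_{x_{i-1}}(\omega)+P_{-x_{i-1}}(\omega)}2\ge q_{i-1}P_0(\omega)\,(1-x_{i-1}^2)^{1/(2x_{i-1}^2)}\ge\frac{q_{i-1}}2P_0(\omega).$$
Multiply by $\tau_i$, and sum over those strings of this length or less that the probe can hold at the end of round $i-1$. We obtain
$$\mathbb E_0\big[\tau_i\mathbf 1\{x_{i-1}^2\tau_{i-1}\le1\}\big]\le\frac2{q_{i-1}}\,\mathbb E_\mu\tau .$$
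Substituting into (4) and using (2) proves the lemma. ∎

**Theorem 4.** Let $\varepsilon\le2^{-8}$, $\delta\le\frac1{10}$ and $R\ge1$, and let $k$ be sufficiently large. Every $R$-round census-free algorithm for $(\varepsilon,\delta)$-Winner Prediction needs
$$\Omega\big(\varepsilon^{-2-1/(2^R-1)}\log\tfrac1\delta\big)$$
samples on some two-candidate election with $k$ districts and $\mathrm{MOV}\ge\varepsilon N$. The implied constant is absolute.

*Proof.* Suppose that on every such election the algorithm outputs the winner within $Q$ samples with probability greater than $\frac12$. By Lemma 5, it outputs A within $Q$ samples with probability at least $\frac12-o(1)$ under $\mu$, and at most $\delta+o(1)$ under $\nu$. By Lemma 6, we may apply Lemma 4 with $x=q=\eta$, $d=2\eta$ and $\beta=64\gamma$. This gives $Q=\Omega(\eta^{-1-b}\log\frac1\delta)$. Finally, $\eta\le40\varepsilon$ and $1+b\le3$. ∎

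By Theorems 3 and 4, for fixed $m$ the number of rounds needed to reach $\tilde O(\varepsilon^{-2}\log\frac1\delta)$ samples is $(1+o(1))\log_2\log_2\frac1\varepsilon$.

### 3.3 Generalization to any number of candidates

With $\eta=\varepsilon/5$, Corollary 1 gives $\Pr(\lambda(w)>\eta)>\eta$. A random vote from a random district is therefore for $w$ with probability at least $\eta^2$. So $O(\varepsilon^{-2})$ samples produce a shortlist of $O(\varepsilon^{-2})$ candidates that contains $w$ with probability at least $0.99$.

We shrink the shortlist repeatedly, letting the candidates share the cost of each poll. Set
$$h=C_1\log\tfrac1\varepsilon,\qquad t=\frac{\varepsilon}{C_2\log^2\frac1\varepsilon},\qquad Q=\lceil34h/t^2\rceil,$$
where $C_1$ and then $C_2$ are chosen sufficiently large.

**Algorithm 2.** The input is a set $S$ of $s\ge2$ candidates. A candidate is *active* in a trial if its total charge before that trial is less than $Q$.

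1. While some candidate is active, perform the following trial.
   - Pick a random district and an independent uniform $\xi\in[0,1]$. Charge each active candidate $1$.
   - For $\ell=1,2,\dots$, let $a_\ell$ be the number of active candidates with $T(c)\ge\ell$, and let $r_\ell=2^{-\ell}a_\ell/s$. If $r_\ell<\max\{\xi,t\}$, end the polling. Otherwise run the level-$\ell$ poll, and charge each of these $a_\ell$ candidates $s4^\ell/a_\ell=2^\ell/r_\ell$.
   - For each active $c$, record $Y=(1-t/r_{T(c)})/r_{T(c)}$ if the polls that were run settled $c$ as a loser. Otherwise record $Y=0$.
2. If $c$ was active in $n(c)$ trials, give it the score $\frac1{n(c)}\big(\sum_{i\le n(c)}(1-Y_i)-2h/t\big)$.
3. Return the $\lfloor s/4\rfloor+1$ candidates with the highest scores.

Only levels with $2^\ell\le1/t$ and $r_\ell\ge t$ are run. Hence the charge $Z$ to one candidate in one trial is at most $2/t^2$. Each unit spent generates a total charge of $s$, so Algorithm 2 costs at most $Q+2/t^2$ units.

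For an active $c$, define $y=\min\{1,t/r_{T(c)}\}$ if $\lambda(c)<0$, and $y=0$ otherwise. Let
$$z_j(c)=\frac1{n(c)}\sum_{i\le n(c)}\mathbb E_i\big[\min\{1,2y\}\ \big|\ \text{trial $i$ picks district }j\big].$$

**Lemma 7.** Suppose $w\in S$. With probability at least $1-4se^{-h}$, the score of $w$ is at least $\Phi_{2t}(w^+)$, and the score of every $c\in S$ is at most $1-\frac1k\sum_{j:\lambda_j(c)<0}(1-z_j(c))$.

*Proof.* Condition on the earlier trials, the district and all its polls. Since $r_\ell$ is nonincreasing, level $\ell$ is run with probability $r_\ell\mathbf 1\{r_\ell\ge t\}$. Averaging over $\xi$ gives
$$\mathbb E_\xi[1-Y]=\mathbf 1\{\lambda(c)\ge0\}+y,\qquad t\,\mathbb E_\xi Y^2=y(1-y)^2,\qquad t\,\mathbb E_\xi Z\le2\min\{1,t2^{T(c)}\}.$$
For each candidate, apply Theorem 2 to $Y$ with parameter $t/2$ and to $Z$ with parameter $t^2/2$. Assume that all these bounds hold.

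Since $y+\frac12y(1-y)^2\le\min\{1,2y\}$, the bound for $Y$ gives the stated upper bound on every score. It also gives
$$\mathrm{score}(w)\ge\Pr(\lambda(w)\ge0)+\frac1{n(w)}\sum_{i\le n(w)}\mathbb E_i\frac y2-\frac{4h}{t\,n(w)}.$$
The bound for $Z$ gives $34h/t^2\le\sum_i Z_i\le2\sum_i\mathbb E_iZ_i+2h/t^2$, and hence
$$\frac{4h}{t\,n(w)}\le\frac12\,\mathbb E\min\{1,t2^{T(w)}\}.$$
So the score of $w$ is at least an average of conditional expectations of
$$\mathbf 1\{\lambda(w)\ge0\}+\tfrac12y-\tfrac12\min\{1,t2^{T(w)}\}.$$
This quantity is always nonnegative, because $r_\ell\le2^{-\ell}$. When $\lambda(w)>0$, it is at least $1-2t/\lambda(w)$ by (1). Its expectation is therefore at least $\Phi_{2t}(w^+)$. ∎

**Lemma 8.** When the conclusions of Lemma 7 hold, Algorithm 2 retains $w$.

*Proof.* By (1), an active $c$ with $\lambda(c)<0$ satisfies $2y|\lambda(c)|\le8ts/a_{T(c)}$. List the active candidates in nonincreasing order of $T(c)$. The $u$-th has $a_{T(c)}\ge u$. Hence, in every trial, the sum of $2y|\lambda(c)|$ over the active candidates is at most $8ts(1+\ln s)$.

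A candidate active in trial $i$ has $1/n(c)\le1/i$, and there are at most $Q$ trials. Therefore
$$\sum_{c\in S}\sum_jn_jz_j(c)|\lambda_j(c)|\le8ts(1+\ln s)(1+\ln Q)N\le s\varepsilon N/8$$
for large $C_2$. The inner sum thus exceeds $\varepsilon N/2$ for at most $s/4$ candidates.

For any other $c\ne w$, apply Lemma 1 with $z_j=z_j(c)$, and with $y_j=\min\{1,2t/\lambda_j(w)\}$ where $\lambda_j(w)>0$. The weighted price is at most $(2t+\varepsilon/2)N<\varepsilon N$. Combined with Lemma 7, the conclusion says that $w$ has a strictly higher score than $c$. ∎

After $O(\log\frac1\varepsilon)$ applications of Algorithm 2, one candidate remains. For large $C_1$, the total failure probability is at most $\frac1{10}$. Taking the most frequent answer of $O(\log\frac1\delta)$ runs gives the following result.

**Theorem 5.** There is a census-free algorithm for $(\varepsilon,\delta)$-Winner Prediction using $\tilde O(\varepsilon^{-2}\log\frac1\delta)$ samples, with no dependence on $m$.

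## 4 Winner Prediction when MOV is unknown

Without a promise, the algorithm must certify its answer. A *test* computes a number $\hat F(\varphi)$ for each of the $2m$ claims. It *names* a candidate $a$ with $\hat F(a^+)+\hat F(c^-)>1$ for all $c\ne a$, if there is one. When $\hat F\le F$ for every claim, only $w$ can be named.

**Lemma 9.** Let $\mathcal T_1,\mathcal T_2,\dots$ be tests, where $\mathcal T_L$ uses at most $W_L$ samples and $2\le W_{L+1}/W_L=O(1)$. Suppose that, on every election, their probabilities $e_L$ of naming a loser sum to at most $\frac18$.

Then there is an algorithm for $\delta$-Winner Prediction with the following guarantee. If every $\mathcal T_L$ with $L\ge L_0$ names $w$ with probability at least $\frac34$, it outputs $w$ within $O(W_{L_0}\log\frac1\delta)$ samples with probability at least $1-\delta$. Its expected cost obeys the same bound.

*Proof.* For $L=1,2,\dots$, run $g$ independent copies of $\mathcal T_L$. Stop when more than half of them name the same candidate, and output that candidate. For $g\ge2$, the probability of a wrong output is at most
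$$\sum_L2^ge_L^{g/2}\le\Big(4\sum_Le_L\Big)^{g/2}\le2^{-g/2}.$$
By Hoeffding's inequality, a stage $L\ge L_0$ that is reached fails to output $w$ with probability at most $e^{-g/8}$. Take $g$ to be a sufficiently large multiple of $\log\frac1\delta$. This gives the probability bound, and it makes the expected costs of the stages after $L_0$ decrease geometrically. ∎

### 4.1 When $n_j\le\kappa N/k$

Let $\kappa'=\min\{\kappa,1/\varepsilon\}$, and let $\eta\in[\varepsilon/8,\varepsilon/4)$ be a power of two. For $\xi\ge\eta$, put $\Phi_{\eta,\xi}(\varphi)=\mathbb E[(1-\eta/x)\mathbf 1\{x\ge\xi\}]$. For a fixed $c\ne w$, put
$$\Delta(\xi)=\Phi_{\eta,\xi}(w^+)+\Phi_{\eta,\xi}(c^-)-1.$$

**Lemma 10.** Some $\xi\in\{\eta,2\eta,\dots,1\}$ satisfies $\xi\Delta(\xi)=\Omega\big(\varepsilon/(\kappa'\log\frac1\varepsilon)\big)$.

*Proof.* Corollary 1 gives $\Delta(\eta)>\eta$, which suffices when $\kappa\ge1/\varepsilon$.

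Otherwise, give each item of Lemma 1 the weight $\min\{1,\eta/x\}$. The complements of these weights sum to $k(1+\Delta(\eta))$. Raise the weights towards $1$, one item at a time in order of increasing margin, until the complements sum to exactly $k$.

The total increase on items with margin in $[\xi,2\xi)$ is at most $k\Delta(\xi)_+$, and each such item has price at most $2\xi\kappa N/k$. The conclusion of Lemma 1 fails for the final weights, so
$$\varepsilon N\le2\eta N+2\kappa N\sum_\xi\xi\Delta(\xi)_+ .$$
The sum is therefore at least $\varepsilon/(4\kappa)$, and it has $O(\log\frac1\varepsilon)$ terms. ∎

**Algorithm 3 (test $\mathcal T_L$).** Let $h=\ln(400mL^22^L)$.

1. For each $t\in\{2^{-1},\dots,2^{-L}\}$ and each $D\in\{1,\dots,L\}$, run a batch of $n=2^{L-D}$ trials.
2. A trial picks a random district and an independent depth $\Lambda\le D$ with $\Pr(\Lambda\ge\ell)=2^{-\ell}$ for $\ell\le D$. It runs all polls up to level $\Lambda$.
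3. For each claim, the trial records $X=2^T(1-t2^T)_+$ if the claim's candidate is settled at a level $T\le\Lambda$ with the claimed sign. Otherwise it records $X=0$.
4. Let $\hat F$ be the maximum over all batches of $\bar X-h/(tn)$, where $\bar X$ is the batch mean.

The expected cost is at most $2L^22^L$ units. We abandon the test, naming nobody, before it exceeds $100$ times this amount. We choose $\alpha$ so that the probability of any inaccurate poll is at most $2^{-L}/100$. We can then take $W_L=\Theta(L^32^L)$.

**Theorem 6.** There is a census-free algorithm for $\delta$-Winner Prediction that, on elections with imbalance at most $\kappa$, uses
$$\min\{\kappa,1/\varepsilon\}\,\varepsilon^{-2}\,\mathrm{polylog}(m/\varepsilon)\,\log\tfrac1\delta$$
samples, both in expectation and with probability at least $1-\delta$. It is not given $\kappa$.

*Proof.* Fix a claim and a batch. Let $y=\min\{1,t2^T\}$, and let $G$ be the event that $x>0$ and $T\le D$. Then $0\le X\le1/t$, and
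$$\mathbb EX=\mathbb E[(1-y)\mathbf 1_G],\qquad t\,\mathbb EX^2=\mathbb E[y(1-y)^2\mathbf 1_G].$$
By Theorem 2, except with probability $2^{-L}/100$, all claims and batches satisfy
$$\mathbb E[(1-2y)_+\mathbf 1_G]-\frac{2h}{tn}\ \le\ \bar X-\frac h{tn}\ \le\ \Pr(G)\ \le\ F.$$
Hence $\sum_Le_L\le\frac1{50}$.

For a given $c\ne w$, take $\xi$ from Lemma 10, and consider the batch with $t=\eta/8$ and $2^D=4/\xi$. It exists once $2^L\ge8/\eta$. By (1), the expectation on the left is at least $\Phi_{\eta,\xi}$. Thus
$$\hat F(w^+)+\hat F(c^-)\ge1+\Delta(\xi)-\frac{128h}{\eta\xi2^L}.$$
The right side exceeds $1$ once $2^L/h$ is a sufficiently large multiple of $\kappa'\varepsilon^{-2}\log\frac1\varepsilon$. Apply Lemma 9. ∎

### 4.2 When $n_j$ is arbitrary

For fixed $m$, we now remove every logarithm of $1/\varepsilon$. Constants in this subsection may depend on $m$. Two losses must be avoided: the cost of making every poll reliable, and the union bound over the stages.

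Fix a claim with margin $x$ in some district. A *level-$\ell$ check* consists of steps $u=1,2,\dots$. By Theorem 1, step $u$ can use $O(u^54^\ell)$ fresh samples so that, with probability at least $1-8^{-u}$,

- it accepts if $x\ge2^{-\ell}/u$;
- it rejects if $x\le2^{-\ell}/(u+1)$.

The check stops at its first rejection. The *ideal* check passes if it never rejects. The *truncated* check passes as soon as $U$ steps have accepted.

**Lemma 11.** Let $p$ be the probability that the ideal check passes.

1. If $x\le0$ then $p=0$. If $x\ge2^{-\ell}$ then $p\ge\frac67$.
2. The ideal and truncated checks disagree with probability at most $8^{-U}$.
3. The truncated check uses $O(4^\ell(1+U^6p))$ samples in expectation.

*Proof.* Let $u^*$ be the least $u\ge0$ with $x\ge2^{-\ell}/(u+1)$, or $\infty$ if there is none. A step $u<u^*$ accepts with probability at most $8^{-u}$. A step $u>u^*$ rejects with probability at most $8^{-u}$. This proves part 1.

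If $U<u^*$, a disagreement requires step $U$ to accept. Otherwise it requires a step beyond $U\ge u^*$ to reject. This proves part 2.

A step $u\le u^*$ is reached with probability at most $8^{1-u}$, so these steps cost $O(4^\ell)$ in expectation. An ideal check that reaches step $u^*+1$ passes with probability at least $\frac67$, so that step is reached with probability at most $7p/6$. All $U$ steps together cost $O(U^64^\ell)$. This proves part 3. ∎

In this subsection, $T$ denotes the first level $\ell\ge1$ whose ideal check passes. If $x\le0$, then $T=\infty$ almost surely. If $x>0$, the least $\ell_0\ge1$ with $x\ge2^{-\ell_0}$ has $2^{\ell_0}\le2/x$, and so
$$\mathbb E[2^T\mid\text{district}]\le\sum_{i\ge0}2^{\ell_0+i}7^{-i}\le3/x.\tag{5}$$
For a random district, put $v_\ell=2^\ell\Pr(T=\ell)$ and $V_L=\sum_{\ell\le L}v_\ell$. The numbers $v_\ell$ do not depend on the stage $L$.

**Algorithm 4 (test $\mathcal T_L$).** Let $t=2^{-L-2}$ and $U=L+C_2$, where $C_1,C_2,C_3$ are sufficiently large constants chosen in this order. Do the following for each claim.

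1. For $d=1$ and for $d=L^6$, run a batch of $\lceil C_12^{5L/2}/d\rceil$ trials. Abandon a batch before it exceeds $C_38^L$ samples.
2. A trial picks a random district and an independent depth $\Lambda\le L$ with $\Pr(\Lambda\ge\ell)=2^{-3\ell/2}$ for $\ell\le L$. It runs truncated checks at levels $1,\dots,\Lambda$ until one passes.
3. The trial outputs $X=2^{3\ell/2}(1-2t2^\ell)$ if the check at level $\ell$ passes, and $X=0$ if none does.
4. Let $\hat F$ be the largest value of $\bar X-d^2t$ over the completed batches, or $0$ if there is none.

The test uses $O(8^L)$ samples and makes $O(C_1L2^{5L/2})$ checks. By Lemma 11, the probability of any disagreement, summed over all $L$, is at most $\frac1{16}$ for large $C_2$. Apart from this event, we may give the checks their ideal outcomes and their truncated costs. Then
$$\mathbb EX=\Pr(T\le L)-2tV_L,\qquad\mathbb EX^2\le\sum_{\ell\le L}2^{\ell/2}v_\ell .$$
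Call a batch *good* if, when run to completion, it has $|\bar X-\mathbb EX|\le t(d^2+V_L)$.

**Lemma 12.** The probabilities that a batch is not good sum to at most $\frac1{16}$ over all stages, claims and batches. Consequently $\sum_Le_L\le\frac18$.

*Proof.* By Chebyshev's inequality, a batch fails to be good with probability at most
$$\frac{16d}{C_1}\cdot\frac{\sum_{\ell\le L}2^{(\ell-L)/2}v_\ell}{(d^2+V_L)^2}.$$
For $d=L^6$, this is at most $4/(C_1L^6)$, which is summable. For $d=1$, use $V_L\ge V_\ell$ and exchange the order of summation:
$$\sum_L\sum_{\ell\le L}\frac{2^{(\ell-L)/2}v_\ell}{(1+V_L)^2}\le4\sum_\ell\frac{v_\ell}{(1+V_\ell)^2}\le4\sum_\ell\Big(\frac1{1+V_{\ell-1}}-\frac1{1+V_\ell}\Big)\le4 .$$
The total is $O(m/C_1)$, which proves the first statement. A good batch has $\bar X-d^2t\le\Pr(T\le L)\le F$. Adding the probability of a disagreement gives the second statement. ∎

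**Lemma 13.** If $12t<\varepsilon/4$, then $\mathcal T_L$ names $w$ with probability at least $\frac34$.

*Proof.* By Lemma 11, the expected cost of a trial is
$$O\Big(\sum_{\ell\le L}2^{-3\ell/2}\,4^\ell\big(1+L^6\Pr(T=\ell)\big)\Big)=O\big(2^{L/2}+L^6\min\{V_L,2^{L/2}\}\big).$$
For each claim, consider the batch with $d=1$ if $V_L\le2L^{12}$, and the batch with $d=L^6$ otherwise. In both cases its expected cost is $O(C_18^L)$, since $L^{18}=O(2^{L/2})$. For large $C_3$, all $2m$ of these batches are completed with probability at least $\frac{15}{16}$.

By Lemma 12, with probability at least $\frac{13}{16}$ they are all completed and good, no other batch fails to be good, and no check disagrees. Our choice of $d$ ensures $2d^2\le V_L+2$. Therefore
$$\hat F\ge\Pr(T\le L)-3tV_L-2d^2t\ge\Pr(T\le L)-4tV_L-2t=\mathbb E(1-4t2^T)_+-2t .$$
By Jensen's inequality and (5), this is at least $\Phi_{12t}-2t$. Corollary 1 now gives $\hat F(w^+)+\hat F(c^-)>1+12t-4t>1$ for every $c\ne w$. ∎

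Lemmas 9, 12 and 13, with $2^{L_0}=O(1/\varepsilon)$, yield the following result.

**Theorem 7.** For fixed $m$ and arbitrary populations, there is a census-free algorithm for $\delta$-Winner Prediction that uses $O(\varepsilon^{-3}\log\frac1\delta)$ samples, both in expectation and with probability at least $1-\delta$.

### 4.3 Optimality

In the hard election, the winner depends on a few large districts that it wins narrowly. They are hidden among many small districts that it loses narrowly.

**Theorem 8.** Let $\varepsilon\le2^{-8}$, $\delta\le\frac1{10}$ and $1\le\kappa\le\infty$, and let $k$ be sufficiently large. Suppose that a census-free algorithm outputs a loser with probability at most $\delta$ on every two-candidate election with $k$ districts and imbalance at most $\kappa$. Then it needs
$$\Omega\big(\min\{\kappa,1/\varepsilon\}\,\varepsilon^{-2}\log\tfrac1\delta\big)$$
samples on some such election with $\mathrm{MOV}\ge\varepsilon N$.

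*Proof.* Let $K=\lfloor\min\{\kappa,1/(64\varepsilon)\}\rfloor$ and $q=1/(16K)$. Choose a rational $x\in[64\varepsilon,128\varepsilon]$, so that $x\le\frac12$. Use the following priors and populations, where $M$ makes all vote counts integral.

| Lead of A | $1$ | $x$ | $-x$ |
|---|---|---|---|
| Population | $M$ | $KM$ | $M$ |
| Mass under $\mu$ | $\frac12-2q$ | $4q$ | $\frac12-2q$ |
| Mass under $\nu$ | $\frac12-2q$ | $q$ | $\frac12+q$ |

The imbalance is always at most $K\le\kappa$. Under $\nu$, B wins outright with probability $1-o(1)$ as $k\to\infty$.

Under $\mu$, the expected population of a district is at most $5M/4$. So with probability $1-o(1)$, we have $N\le2Mk$ and A leads in at least $(\frac12+q)k$ districts. In that case
$$\mathrm{MOV}\ge qk\cdot\frac M2\min\{1,Kx\}\ge N\min\Big\{\frac1{64K},\frac x{64}\Big\}\ge\varepsilon N .$$

For any probe, $H_x$ is at most the relative entropy of its final string under lead $-x$ with respect to lead $x$. One vote contributes at most $4x^2/(1-x^2)\le6x^2$ to this entropy. By the chain rule and $\mu(-x)\ge\frac38$,
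$$H_x\le6x^2\,\mathbb E_{-x}\tau\le16x^2\,\mathbb E_\mu\tau .$$

Suppose that the algorithm outputs the winner within $Q$ samples, with probability greater than $\frac12$, on every admissible election with $\mathrm{MOV}\ge\varepsilon N$. It then outputs A within $Q$ samples with probability at least $\frac12-o(1)$ under $\mu$, and at most $\delta+o(1)$ under $\nu$. Lemma 4, with $d=3q$ and $\beta=16x^2$, gives $Q=\Omega(Kx^{-2}\log\frac1\delta)$. ∎

For $\kappa=\infty$, B's margin under $\nu$ is only of order $\varepsilon^2N$. An algorithm promised margin $\varepsilon N$ may disregard these elections, which is why Theorems 5 and 8 are compatible.

## 5 Winner Prediction with Nationwide Samples

A *nationwide sample* selects a voter uniformly from the whole electorate and reveals that voter's district and vote. Such samples find large districts quickly, but they do not replace a census.

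**Theorem 9.** Theorem 4, and Theorem 8 with $\kappa=\infty$, remain true for algorithms that are told $N$ and may also draw nationwide samples.

*Proof.* Write $n_\mu(x)$ and $n_\nu(x)$ for the populations assigned to lead $x$ under the two priors. In Section 3.2,
$$\mu(x)n_\mu(x)=\nu(x)n_\nu(x)\quad\text{for every }x.$$
In Section 4.3, we can redefine $n_\nu$ so that this holds, because the populations under $\nu$ were used only to bound the imbalance. Let $\rho$ be the probability distribution proportional to this common quantity.

Generate a nationwide sample by rejection sampling. Inspect uniformly random districts, and accept each with probability equal to its population divided by the largest possible population. For a fixed budget $Q$, the expected number of inspections is bounded independently of $k$.

Couple this process with one in which every inspection draws a fresh lead from the prior and rejected districts are forgotten. The two agree unless an inspected district has already been named or inspected, or a rejected district is named later. In the second process, the rejected names are uniform and independent of the algorithm's view. So these events have probability $o(1)$ as $k\to\infty$.

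In the second process, each nationwide sample comes from a random new district whose lead has distribution $\rho$ under both priors. A census-free algorithm can simulate this district, including all later samples from it, using its own coins and no extra rounds. Both lower-bound proofs tolerate the resulting $o(1)$ change in the output probabilities.

Finally, for fixed $k$ only finitely many totals $N$ can occur. Scale the populations of each election by an integer so that its total becomes a fixed common multiple of them all. The sampling distributions and our bounds on $\mathrm{MOV}/N$ are unchanged, and $N$ now carries no information. ∎

## 6 Conclusion and Future Work

For a fixed number of candidates, we have determined the optimal exponents of census-free winner prediction under plurality. The exponent is $3$ when the margin is unknown, and $2+1/(2^R-1)$ when the margin is known and $R$ rounds are allowed. Since the lower bounds use two candidates, they also apply to every district rule that reduces to majority in that case, including the median rule of [1].

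Polylogarithmic gaps remain in Theorems 3, 5 and 6. We also leave open whether the $R$-round bound can be matched when the number of candidates grows with $1/\varepsilon$, since Algorithm 2 uses many rounds.

## References

1. P. Dey, D. Kar and S. Sanyal. Sampling-based winner prediction in district-based elections. arXiv:2203.00083, 2022. Extended abstract in AAMAS 2023.
2. K. De, D. Kar and S. Sanyal. Query-efficient winner prediction in district-based elections. arXiv:2610.00577, 2026.
3. A. Bhattacharyya and P. Dey. Predicting winner and estimating margin of victory in elections using sampling. *Artificial Intelligence* 296, 2021.
4. J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA 2021. arXiv:1904.09228.
5. K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
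6. V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44, 2016.
7. Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019. arXiv:1904.01763.
8. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
9. C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
10. E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. COLT 2002.
11. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.
12. D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
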